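\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PD}{\mathbb{S}_{++}^p}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mbar}{\overline{\mathcal{M}}}
\newcommand{\Gclass}{\mathcal{G}}
\newcommand{\Id}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Closure-Selection Consistency for\\
Cyclic Linear Gaussian Models with Latent Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit penalized-likelihood structure learning for linear Gaussian causal
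models with directed cycles and latent confounders. Khorasani, Najar,
Salehkaleybar, and Kiyavash proved that, with probability tending to one,
every score-minimizing graph has the true covariance in the closure of its
covariance family and is no more complex than any graph
distribution-equivalent to the true one. We give a short proof of this
theorem from two identities for the Gaussian Kullback--Leibler divergence and
one application of Markov's inequality. The proof needs no compactness
argument, uniform convergence, Taylor expansion, or probabilistic limit
theorem. It covers every penalty sequence in the original statement, gives a
finite-sample bound, and does not require a bound on the number of latent
variables. We also derive consistency up to marginal quasi-equivalence under
the original identification assumptions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

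Score-based causal discovery selects a graph by weighing its fit to the data
against its complexity. When feedback loops and hidden common causes are
allowed, the covariances generated by a graph form a set that is unbounded,
may have singular points, and need not be closed. A maximum-likelihood
estimate may then fail to exist, and a consistency proof has to allow for
this.

Consistency of penalized likelihood is classical for smooth submodels of
exponential families \citep{haughton1988}. For cyclic Gaussian models without
confounders, \citet{ghassami2020} established consistency up to
quasi-equivalence. Recent results for factor models and for acyclic models
with confounding work on compact parameter domains
\citep{nguyen2026,asiaee2026}. \citet{khorasani2026} allow cycles and
explicit latent variables together, with unbounded parameters. Their main
theorem, closure-selection consistency, is the subject of this paper.

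Their proof determines the limit of each graph's optimized likelihood. This
takes three lemmas: compactness of divergence sublevel sets, positivity of a
population divergence gap, and almost-sure convergence of the minimum
empirical divergence. A local Taylor estimate then controls the likelihood at
the true covariance, and a union bound combines the candidates.

These limits are not needed. If two covariances both fit the same sample
well, then they are close to each other, \emph{whatever the sample is}. It
therefore suffices to show that the true covariance fits the sample well,
which is a statement about one random variable and involves no graph.

The paper makes two contributions.
\begin{itemize}
\item We prove closure-selection consistency at full strength. On a single
event, one inequality excludes both the graphs that are too complex and those
that cannot approximate the true covariance. The complete argument takes
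about a page (Appendices~\ref{app:inequalities} and~\ref{app:main}).

\item The same argument gives an explicit failure probability and allows any
number of latent variables. Both features carry over to recovery up to
marginal quasi-equivalence (Section~\ref{sec:consistency}).
\end{itemize}
The two identities we use are known. Appendix~\ref{app:related} gives their
sources and compares our proof with earlier ones.

\section{Problem Setting}
\label{sec:setting}

The model, score, and assumptions below are those of \citet{khorasani2026}.
We write $G$ for their $G^+$.

\subsection{Notation and conventions}

Let $\PD$ be the cone of symmetric positive-definite $p\times p$ matrices, and
let $I$ be the identity matrix. Symmetric matrices are treated as points of
$\mathbb R^{p(p+1)/2}$. A set is \emph{semialgebraic} if it is described by a
finite Boolean combination of polynomial inequalities. The \emph{dimension} of
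such a set is the largest $k$ such that its projection onto some $k$
coordinates has nonempty interior, with $\dim\varnothing=-1$. We use the
convention $\inf\varnothing=\infty$.

\subsection{Cyclic structural equations and observed covariance}

A candidate graph $G$ has $p$ observed vertices and $\ell(G)$ latent vertices.
Any directed edges between distinct observed vertices are allowed. Each latent
vertex has no parents and at least two observed children. The observed vector
solves
\[
  X=B^\top X+\Lambda^\top N_L+N_O,
\]
where $N_O\sim\mathcal N(0,\Omega_O)$ and $N_L\sim\mathcal N(0,\Omega_L)$ are
independent. The parameter $\theta=(B,\Lambda,\Omega_O,\Omega_L)$ is
\emph{admissible}, written $\theta\in\mathcal P(G)$, if $B$ and $\Lambda$
vanish outside the edges of $G$, the matrices $\Omega_O$ and $\Omega_L$ are
positive diagonal, and $\det(I-B)\neq0$. Solving for $X$ shows that it is
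centered Gaussian with covariance
\begin{equation}
  \Sigma(\theta)=(I-B)^{-\top}
  \bigl(\Omega_O+\Lambda^\top\Omega_L\Lambda\bigr)(I-B)^{-1}\in\PD.
  \label{eq:covariance}
\end{equation}

\section{Marginal Equivalence and Score}
\label{sec:score}

\subsection{Covariance families and equivalence}

The covariance family of $G$ is
$\M(G)=\{\Sigma(\theta):\theta\in\mathcal P(G)\}$. We write $\Mbar(G)$ for its
Euclidean closure in $\PD$. Its real Zariski closure $V(G)$ is the common zero
set of the ideal $\Id(G)$ of real polynomials that vanish on $\M(G)$.

\begin{definition}[Marginal equivalence]
Two graphs are \emph{marginally distribution equivalent} if
$\M(G_1)=\M(G_2)$. \emph{Marginal quasi-equivalence}, denoted
$G_1\cong_O G_2$, is the weaker condition
\[
  \dim\bigl(\M(G_1)\cap\M(G_2)\bigr)=\dim\M(G_1)=\dim\M(G_2).
\]
\end{definition}

\subsection{Candidate class and structural complexity}

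Let $\Gclass$ consist of the candidate graphs with at most $L_{\max}$ latent
vertices, labeled $1,\ldots,\ell(G)$. The original theorem has
$L_{\max}<\infty$; we also permit $L_{\max}=\infty$, meaning any finite number
of latent vertices. The complexity of $G$ is the integer
$c(G)=|E(G)|+\ell(G)$, where $E(G)$ is its edge set. For each $k$, only
finitely many candidates have $c(G)\leq k$.

\subsection{Likelihood and graph score}

Given i.i.d.\ observations $X^{(1)},\ldots,X^{(n)}$ from
$\mathcal N(0,\Sigma^*)$ with $\Sigma^*\in\PD$, put
$S_n=\frac1n\sum_kX^{(k)}X^{(k)\top}$. This matrix lies in $\PD$ almost surely
when $n\geq p$. The negative log-likelihood and the graph score with penalty
$\lambda_n>0$ are
\begin{align*}
  \mathcal L_n(\Sigma)&=\frac n2\bigl\{p\log(2\pi)+\log\det\Sigma
     +\tr(\Sigma^{-1}S_n)\bigr\},\\
  s_n(G)&=\inf_{\Sigma\in\M(G)}\mathcal L_n(\Sigma)+\lambda_nc(G).
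\end{align*}
For $S,\Sigma\in\PD$, the Gaussian Kullback--Leibler (KL) divergence is
\begin{equation}
  D(S\Vert\Sigma)=\frac12\bigl\{\tr(\Sigma^{-1}S)+\log\det\Sigma
     -\log\det S-p\bigr\}.
  \label{eq:kl}
\end{equation}
It is nonnegative, because it equals $\frac12\sum_i(w_i-1-\log w_i)$, where
$w_i>0$ are the eigenvalues of $\Sigma^{-1}S$. With $C_n=\mathcal L_n(S_n)$,
the score becomes
\begin{equation}
  s_n(G)=C_n+\inf_{\Sigma\in\M(G)}nD(S_n\Vert\Sigma)+\lambda_nc(G).
  \label{eq:score}
\end{equation}
In particular $s_n(G)\geq C_n+\lambda_nc(G)$, so a minimizing graph exists
even when $L_{\max}=\infty$.

\section{Method and Theory}
\label{sec:theory}

We state the guarantees and then describe the method of proof.

\subsection{Closure consistency and geometric identification}
\label{sec:consistency}

Let $G^*\in\Gclass$ be the true graph. Among the candidates with covariance
family $\M(G^*)$, let $G^\dagger$ have the least complexity, and put
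$c^\dagger=c(G^\dagger)$. The target set is
\[
  \Gclass_0=\{G\in\Gclass:\Sigma^*\in\Mbar(G),\ c(G)\leq c^\dagger\}.
\]

\begin{theorem}[Closure-selection consistency]
\label{thm:main}
Fix $p$ and $L_{\max}\leq\infty$, and let the data be i.i.d.\ from
$\mathcal N(0,\Sigma^*)$ with $\Sigma^*\in\M(G^*)$. There is a constant
$\gamma\in(0,\infty]$, independent of $n$ and $\lambda_n$, such that
\begin{equation}
  \Pr\Bigl\{\argmin_{G\in\Gclass}s_n(G)\subseteq\Gclass_0\Bigr\}
  \geq1-\frac{p(p+1)}{\lambda_n}
  \label{eq:main}
\end{equation}
whenever $n\geq2p+2$ and $0<(c^\dagger+2)\lambda_n\leq n\gamma$. Hence this
probability tends to one for every deterministic sequence with
$\lambda_n\to\infty$ and $\lambda_n/n\to0$, including
$\lambda_n=\frac12\log n$.
\end{theorem}

For finite $L_{\max}$, the last sentence is Theorem~4 of
\citet{khorasani2026}. Appendix~\ref{app:main} contains the proof and the
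formula for $\gamma$. To pass from $\Gclass_0$ to quasi-equivalence, those
authors impose the following condition.

\begin{assumption}[Identification at the true covariance]
\label{ass:identification}
$G\cong_O G^\dagger$ for all $G\in\Gclass_0$.
\end{assumption}

\begin{corollary}[Consistency up to marginal quasi-equivalence]
\label{cor:quasi}
If Assumption~\ref{ass:identification} holds, then both conclusions of
Theorem~\ref{thm:main} hold with $\Gclass_0$ replaced by
$\{G\in\Gclass:G\cong_O G^*\}$.
\end{corollary}

Their next three conditions together imply
Assumption~\ref{ass:identification}. We prove this in
Lemma~\ref{lem:identification}, so that none of our conclusions relies on a
result from their paper.

\begin{assumption}[Algebraic faithfulness]
\label{ass:faithfulness}
$V(G^\dagger)\subseteq V(G)$ for all $G\in\Gclass_0$.
\end{assumption}

\begin{assumption}[Structural minimality]
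\label{ass:minimality}
Any $G\in\Gclass$ with $V(G^\dagger)\subseteq V(G)$ and
$\dim\M(G)>\dim\M(G^\dagger)$ has $c(G)>c^\dagger$.
\end{assumption}

\begin{assumption}[Full-dimensional overlap]
\label{ass:overlap}
Any $G\in\Gclass_0$ with $V(G)=V(G^\dagger)$ has
$\dim(\M(G)\cap\M(G^\dagger))=\dim V(G^\dagger)$.
\end{assumption}

\subsection{Reduction to a single statistic}

The data enter the proof only through the event $\{T_n<\lambda_n\}$, where
\[
  T_n=nD(S_n\Vert\Sigma^*).
\]
On this event, a graph that scores at least as well as $G^\dagger$ has
complexity at most $c^\dagger$ and generates a covariance $\Sigma$ that fits
$S_n$ well. Two cancellations in Equation~\ref{eq:kl} do the rest. Averaging
the precision matrices of $\Sigma$ and $\Sigma^*$ cancels every term that
involves the data, and shows that $\Sigma$ is close to $\Sigma^*$. Adding the
reverse divergence cancels the log-determinants, and shows that $T_n$ has
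bounded mean.

\begin{remark}[Scope of the bound]
On the event $\{T_n<\lambda_n\}$, the conclusion holds for every graph with
$s_n(G)\leq s_n(G^\dagger)$, whether or not it is a minimizer. The probability
of this event depends only on $n$, $p$, and $\lambda_n$, and
Equation~\ref{eq:main} is a crude estimate of it. The constant $\gamma$
depends on $\Sigma^*$, so the guarantee is not uniform over true covariances.
\end{remark}

\section{Conclusion}

Closure-selection consistency follows from one deterministic inequality and
one expectation. The proof uses no property of the covariance families beyond
$\Sigma^*\in\M(G^\dagger)$. It applies to arbitrary subsets of $\PD$ with
nonnegative integer complexities, provided each complexity occurs finitely
often. The causal structure matters only for identification. Like the original
theorem, our result concerns the score and gives no guarantee for a numerical
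optimizer.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{KL separation and the fit of the true covariance}
\label{app:inequalities}

Put $R=(\Sigma^*)^{-1/2}$. For $\Sigma\in\PD$, let $u_1,\ldots,u_p$ be the
eigenvalues of $R\Sigma R$, and define
\begin{equation}
  \beta(\Sigma)=\sum_{i=1}^p\log\frac{1+u_i}{2\sqrt{u_i}}
  =\sum_{i=1}^p\log\cosh\Bigl(\frac{\log u_i}{2}\Bigr).
  \label{eq:beta}
\end{equation}
Every summand is nonnegative. If $\beta(\Sigma_k)\to0$, then all eigenvalues
of the symmetric matrix $R\Sigma_kR$ tend to one, so $\Sigma_k\to\Sigma^*$.
Therefore
\begin{equation}
  \Sigma^*\notin\Mbar(G)
  \quad\Longrightarrow\quad
  \inf_{\Sigma\in\M(G)}\beta(\Sigma)>0.
  \label{eq:gap}
\end{equation}

Replacing $(S,\Sigma)$ by $(RSR,R\Sigma R)$ replaces $\Sigma^{-1}S$ by a
similar matrix and so preserves $D$. Also, $RS_nR$ is the sample covariance of
the standard normal vectors $RX^{(k)}$. We may therefore take $\Sigma^*=I$ in
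the next two proofs.

\begin{lemma}[Separation for every sample]
\label{lem:separation}
For all $S,\Sigma\in\PD$,
\[
  \beta(\Sigma)\leq D(S\Vert\Sigma)+D(S\Vert\Sigma^*).
\]
\end{lemma}

\begin{proof}
Define $H\in\PD$ by $H^{-1}=(\Sigma^{-1}+I)/2$. By Equation~\ref{eq:kl}, the
terms involving $S$ cancel in
\[
  D(S\Vert\Sigma)+D(S\Vert I)-2D(S\Vert H)
  =\frac12\log\det\Sigma+\log\det\frac{\Sigma^{-1}+I}{2}
  =\beta(\Sigma).
\]
The claim follows because $D(S\Vert H)\geq0$.
\end{proof}

\begin{lemma}[Expected fit of the true covariance]
\label{lem:mean}
If $n\geq2p+2$, then $T_n=nD(S_n\Vert\Sigma^*)$ satisfies
$\mathbb E\,T_n\leq p(p+1)$.
\end{lemma}

\begin{proof}
The log-determinants cancel in
\[
  D(S_n\Vert I)\leq D(S_n\Vert I)+D(I\Vert S_n)
  =\frac12\tr\bigl(S_n+S_n^{-1}\bigr)-p.
\]
Write $nS_n=Z^\top Z$, where $Z$ is an $n\times p$ matrix of independent
standard normal variables. By the Schur complement formula,
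$n/(S_n^{-1})_{ii}$ is the squared distance from column $i$ of $Z$ to the span
of the other $p-1$ columns, so its law is $\chi^2_{n-p+1}$. Since
$\mathbb E[1/\chi^2_k]=1/(k-2)$ for $k>2$, we get
$\mathbb E(S_n^{-1})_{ii}=n/(n-p-1)$. Together with $\mathbb E(S_n)_{ii}=1$,
this gives
\[
  \mathbb E\,T_n\leq\frac{np}{2}\Bigl(\frac{n}{n-p-1}-1\Bigr)
  =\frac{n\,p(p+1)}{2(n-p-1)}\leq p(p+1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Only finitely many graphs have $c(G)\leq c^\dagger$, so
Equation~\ref{eq:gap} gives
\[
  \gamma:=\inf\bigl\{\beta(\Sigma):\ \Sigma\in\M(G),\ G\in\Gclass,\
  c(G)\leq c^\dagger,\ \Sigma^*\notin\Mbar(G)\bigr\}>0.
\]
Let $n\geq2p+2$ and $0<(c^\dagger+2)\lambda_n\leq n\gamma$. By
Lemma~\ref{lem:mean} and Markov's inequality, $T_n<\lambda_n$ with probability
at least $1-p(p+1)/\lambda_n$. On this event, let $G$ be any graph with
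$s_n(G)\leq s_n(G^\dagger)$, as every minimizer is. Since
$\Sigma^*\in\M(G^\dagger)$, Equation~\ref{eq:score} gives
\[
  s_n(G)-C_n\leq T_n+\lambda_nc^\dagger<\lambda_n(c^\dagger+1).
\]
The last inequality is strict, so some $\Sigma\in\M(G)$ satisfies
\[
  nD(S_n\Vert\Sigma)+\lambda_nc(G)<\lambda_n(c^\dagger+1).
\]
Both terms on the left are nonnegative, so each is smaller than the
right-hand side. For the second term this says $c(G)\leq c^\dagger$, because
complexities are integers. For the first, Lemma~\ref{lem:separation} yields
\[
  n\beta(\Sigma)\leq nD(S_n\Vert\Sigma)+T_n
  <(c^\dagger+2)\lambda_n\leq n\gamma.
\]
By the definition of $\gamma$, this forces $\Sigma^*\in\Mbar(G)$. Thus
$G\in\Gclass_0$, which proves Equation~\ref{eq:main}. If $\lambda_n\to\infty$
and $\lambda_n/n\to0$, that bound applies for all large $n$ and tends to one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:quasi}}

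\begin{proof}
Quasi-equivalence depends only on covariance families, and
$\M(G^\dagger)=\M(G^*)$. Assumption~\ref{ass:identification} therefore says
that $\Gclass_0\subseteq\{G:G\cong_O G^*\}$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Sufficient conditions for identification}

This subsection is not needed for Theorem~\ref{thm:main}. Its argument is the
irreducibility argument of \citet{khorasani2026}, shortened by working with
ideals. We use two textbook facts that they also use.
\begin{itemize}
\item[(F1)] A coordinate projection of a semialgebraic set is semialgebraic
\citep[Theorem~2.3 and Corollary~2.4]{coste2000}.
\item[(F2)] A nonempty semialgebraic set has the same dimension as its real
Zariski closure. This dimension is the largest length of a strictly increasing
chain of prime ideals containing the vanishing ideal of the set
\citep[Section~3.3, Theorem~3.20]{coste2000}.
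\end{itemize}

\begin{lemma}[Geometric identification]
\label{lem:identification}
Assumptions~\ref{ass:faithfulness}--\ref{ass:overlap} imply
Assumption~\ref{ass:identification}.
\end{lemma}

\begin{proof}
For any candidate $G$, the set $\mathcal P(G)$ is nonempty, open, and
semialgebraic in the free coordinates of $\theta$, and the map in
Equation~\ref{eq:covariance} is rational on it. Applying (F1) to the graph of
this map shows that $\M(G)$ is semialgebraic. A rational function that
vanishes on a nonempty open set is zero. Hence $\Id(G)$ is the kernel of the
ring homomorphism $f\mapsto f(\Sigma(\theta))$ into the field
$\mathbb R(\theta)$, and so is prime.

Now let $G\in\Gclass_0$. Assumption~\ref{ass:faithfulness} gives
$V(G^\dagger)\subseteq V(G)$, and thus $\Id(G)\subseteq\Id(G^\dagger)$. If the
latter inclusion were strict, $\Id(G)$ could be prepended to any chain of
primes containing $\Id(G^\dagger)$. Then $\dim\M(G)>\dim\M(G^\dagger)$ by
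(F2), and Assumption~\ref{ass:minimality} would contradict
$c(G)\leq c^\dagger$. So the ideals agree, and $V(G)=V(G^\dagger)$. Both
families have the dimension of this common set by (F2), and so does their
intersection by Assumption~\ref{ass:overlap}. Hence $G\cong_O G^\dagger$.
\end{proof}

\section{Related work}
\label{app:related}

\paragraph{Comparison with Khorasani et al.}
The asymptotic theorem, its corollary, and the identification conditions are
due to \citet{khorasani2026}, who build on the quasi-equivalence of
\citet{ghassami2020}. We keep their comparison with $G^\dagger$ and their use
of integrality to bound the complexity. The analysis is different.
Lemma~\ref{lem:separation} and Equation~\ref{eq:gap} replace their three
lemmas on compact sublevel sets, the positive KL gap, and convergence of the
minimum empirical divergence. Because Lemma~\ref{lem:separation} holds for
every $S$, we never need to show that $S_n$ converges or that an infimum is
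attained. Lemma~\ref{lem:mean} replaces their local Taylor bound, their
fourth-moment calculation, and their treatment of samples outside the Taylor
neighborhood. All graphs are handled on one event, so no union bound is taken.
Their results on genericity and Bernoulli gates are separate from the
consistency theorem and are not revisited here.

\paragraph{Consistency of information criteria.}
The closest classical results are those of \citet{haughton1988} and
\citet{dudley1997} for submodels of exponential families; the latter also
consider models whose closure contains the true parameter. The usual proof of
such a result has two asymptotic steps. A law of large numbers, made uniform
over the model, shows that a false model loses order $n$ in log-likelihood.
A local expansion shows that a true model gains only an amount bounded in
probability. \citet[Theorem~4.1]{drton2017} take these two properties as
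hypotheses. In our proof the first step is an algebraic identity and the
second is an exact moment calculation.

\paragraph{Recent results for Gaussian models with latent variables.}
\citet{nguyen2026} also work in covariance space. They obtain almost-sure
consistency for factor models and allow misspecification, neither of which we
address. Their theorem assumes compact covariance classes and penalty gaps
that grow faster than $\log\log n$. \citet{asiaee2026} prove selection
consistency for acyclic mixed graphs on a compact parameter domain. Neither
result contains Theorem~\ref{thm:main}.

\paragraph{Sources of the two identities.}
The quantity $\beta(\Sigma)$ is twice the distance of
\citet{bhattacharyya1943} between $\mathcal N(0,\Sigma)$ and
$\mathcal N(0,\Sigma^*)$, or equivalently their R\'enyi divergence of order
$1/2$. Lemma~\ref{lem:separation} is a Gaussian case of the variational
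formula for that divergence \citep[Theorem~30]{vanerven2014}. Measuring the
error of a penalized likelihood estimator by a distance of this type is also
an established idea; see \citet{barron1991}, who use Hellinger distance and
sum over a countable list of densities. The symmetrized divergence in
Lemma~\ref{lem:mean} is that of \citet{jeffreys1946}, and the computation of
$\mathbb E(S_n^{-1})_{ii}$ is the standard one for the inverse Wishart mean
\citep[Section~3.2]{muirhead1982}. Our contribution is to show that these two
facts supply all the analysis that the consistency theorem requires.

\end{document}
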